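\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\oschat}{\widehat{\mathrm{osc}}_n}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pb}{\overline{\Phi}}

\title{Dimension-Free Certification of Transport MCMC\\
via Guarded Independence Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

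\begin{abstract}
The spectral gap of a flow-based independence sampler can be certified from
$n$ evaluations of the log-density ratio and a Lipschitz bound $M$. The
covering certificate of \citet{HuA} applies to a compact set and adds to the
sample oscillation a correction of order $M(\log n/n)^{1/d}$. We replace this
correction by $(1+o(1))M/\sqrt{2\log n}$, uniformly in the dimension $d$ and
for the untruncated target, with $M$ measured in latent coordinates. The
certified kernel is the independence sampler with a \emph{guard}: a local move
that acts only where the weight exceeds every weight in the certification
sample. For fixed $M$, confidence level and sample oscillation, the guard adds
$O((\log n)^3/n)$ density evaluations per step on average. Some change of
kernel is necessary, and the new correction is optimal, including its leading
constant, among all black-box samplers and certification procedures. If
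$M=\kappa\sqrt{2\log n}$, the best gap per evaluation that can be certified
for an exact flow tends to $(1-\kappa)_+$. We also sharpen the covering theorem
for the unmodified kernel. With the inputs reported for the five-dimensional
banana target, its certificate rises from $7.6\times10^{-4}$ to $0.042$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Transport MCMC fits a normalizing flow $q$ to a target distribution $\pi$ and
removes the remaining error by a Metropolis--Hastings step
\citep{Parno,Gabrie}. If the flow serves as an independence proposal, the
convergence of the chain is determined by $h=\log(\pi/q)$. Since $h$ can be
evaluated up to a constant, one may try to prove a lower bound on the spectral
gap from finitely many of its values.

\citet{HuA} did this with a covering argument. The main theorem of that paper
says that, with high probability, the oscillation of $h$ on a credible set
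$\cK\subset\R^d$ satisfies
\begin{equation}\label{eq:hu}
 \osc_\cK(h)\le\oschat+2M\varepsilon^* .
\end{equation}
Here $\oschat$ is the range of $h$ over $n$ draws from $\pi$, $M$ bounds the
gradient of $h$, and $\varepsilon^*$ is a covering radius of order
$(\log n/n)^{1/d}$. A companion paper \citep{HuB} shows that worst-case bounds
on the oscillation cannot converge faster than $n^{-1/d}$. It obtains a
dimension-free statement by conditioning the target on a set where $h$ lies
between two sample quantiles. That conditioning removes the states at which an
independence sampler becomes stuck.

We show that these states can be kept. Samples cannot exclude a tall peak of
$h$, but they do show that any such peak lies over a set of small proposal
mass. By Gaussian isoperimetry, a local move leaves such a set at a rate that
does not depend on $d$. The chain visits the set so rarely that it can afford
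many local moves on each visit.

\paragraph{Contribution 1: Oscillation bounds without a cover.}
For the unmodified kernel, Theorem~\ref{thm:plain} removes the covering number
from \eqref{eq:hu}, and its gap bound pays the Lipschitz correction essentially
once instead of twice. On the inputs of the $d=5$ certificate of \citet{HuA}
it gives $0.042$ in place of $7.6\times10^{-4}$.

\paragraph{Contribution 2: A barrier for the unmodified kernel.}
No black-box procedure can certify a positive gap for the independence sampler
on $\R^d$. On a ball of radius $\sqrt d$, certifying substantially more than
$e^{-M\sqrt d/2}$ for fixed $M$ takes exponentially many evaluations
(Proposition~\ref{prop:barrier}).

\paragraph{Contribution 3: A dimension-free certificate.}
Our main result, Theorem~\ref{thm:main}, is an explicit finite-sample bound
for the guarded kernel $P$. Its large-$n$ form is
\begin{equation}\label{eq:headline}
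 \gamma(P)\ \ge\ \exp\Bigl(-\oschat-(1+o(1))\frac{M}{\sqrt{2\log n}}\Bigr),
\end{equation}
uniformly in $d$. The samples are drawn from the flow. The theorem needs no
draws from $\pi$, normalising constant, density floor, compact set or curvature
bound, and it allows unbounded importance weights.

\paragraph{Contribution 4: Optimality.}
The constant in \eqref{eq:headline} cannot be improved by adaptive
certification points, by derivative information, or by any other Markov kernel,
once the gap is measured per evaluation (Theorem~\ref{thm:optimal}). In
particular, a gap per evaluation that stays bounded away from zero as $M$ grows
becomes certifiable at $\log n\sim M^2/2$.

\begin{table}[ht]
\centering\small
\caption{Summary of certificates. The last column is the loss in the
logarithm of the gap beyond the empirical oscillation.}
\medskip
\begin{tabular}{@{}llll@{}}
\toprule
Result & Kernel & State space & Correction\\
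\midrule
\citet{HuA} & plain & smooth credible set &
 $2M\varepsilon^*$, \ $\varepsilon^*\asymp(\log n/n)^{1/d}$\\
\citet{HuB} & plain & quantile core of $h$ & none, tails of $h$ removed\\
Theorem~\ref{thm:plain} & plain & compact set &
 about $Mr$, \ $r\asymp n^{-1/d}$ on smooth sets\\
Theorem~\ref{thm:main} & guarded & $\R^d$ & $(1+o(1))M/\sqrt{2\log n}$\\
Theorem~\ref{thm:optimal} & any & $\R^d$, $d$ large &
 at least $(1-o(1))M/\sqrt{2\log n}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Outline.}
Section~\ref{sec:background} collects known facts.
Sections~\ref{sec:plain} and~\ref{sec:barrier} treat the unmodified kernel.
Section~\ref{sec:main} constructs the guard and proves the main theorem, and
Section~\ref{sec:optimal} proves the matching impossibility result.
Section~\ref{sec:discussion} describes the scope of the results.

\section{Background}\label{sec:background}

\subsection{Transport MCMC and latent coordinates}

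Let $\mu=\mathcal N(0,I_d)$, let $T$ be a diffeomorphism of $\R^d$, and let $q$
be the law of $T^{-1}(Z)$ for $Z\sim\mu$. The flow is fixed before the
certification sample is drawn. The \emph{plain} kernel $P_0$ proposes
$x'\sim q$ and accepts with probability $\min\{1,e^{h(x')-h(x)}\}$. We write
$P_\cK$ for the same sampler with target $\pi(\cdot\mid\cK)$ and proposal
$q(\cdot\mid\cK)$.

Spectral gaps are unchanged by the substitution $z=T(x)$. From
Section~\ref{sec:barrier} onwards we work in these latent coordinates and keep
the letters $h$ and $\pi$, so that the proposal is $\mu$ and
$\pi\propto e^h\mu$. We write $\mu[f]=\int f\,d\mu$. The standard normal
density, distribution function and tail are $\varphi$, $\Phi$ and $\Pb$. In
angles and numerical constants, $\pi$ has its usual meaning.

\subsection{Spectral gap and oscillation}

For a kernel $P$ that leaves $\pi$ invariant, put
\[
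 \cE_P(f)=\langle f,(I-P)f\rangle_\pi,\qquad
 \gamma(P)=\inf_{0<\Var_\pi(f)<\infty}\frac{\cE_P(f)}{\Var_\pi(f)} .
\]
If $P$ is reversible and positive semidefinite, then $1-\gamma(P)$ is its norm
on centred functions. This applies to $P_0$. Indeed, with $w=d\pi/dq$, its
accepted moves have the positive semidefinite kernel
$\min\{w(x),w(x')\}=\int_0^\infty\one_{w(x)>\ell}\one_{w(x')>\ell}\,d\ell$
with respect to $q\otimes q$, and its rejections act by a nonnegative
multiplier.

\begin{theorem}[\citealp{Liu,MT,Gasemyr}]\label{thm:imh}
For an independence sampler whose target and proposal have densities,
$\gamma(P_0)=1/w^*$, where $w^*=\operatorname{ess\,sup}d\pi/dq$. In particular,
$\gamma(P_\cK)\ge e^{-\osc_\cK(h)}$.
\end{theorem}

\begin{proof}
The minorization $P_0(x,\cdot)\ge\pi(\cdot)/w^*$ gives $\gamma\ge1/w^*$. If
$0<\pi(B)<1$, then $\cE_{P_0}(\one_B)\le\pi(B^c)q(B)$, so
$\gamma\le q(B)/\pi(B)$. Take $B\subset\{d\pi/dq>t\}$ and let $t\uparrow w^*$.
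\end{proof}

\begin{remark}[Converting oscillation into a gap]\label{rem:conversion}
\citet{HuA,HuB} use the conversion $\gamma\ge2/(1+e^{\osc})$, which does not
hold in general. If $h=a\one_B$ with $a>0$, Theorem~\ref{thm:imh} gives
$\gamma=q(B)+(1-q(B))e^{-a}$. This is below $2/(1+e^a)$ when $q(B)$ is small,
and a smooth bump behaves in the same way. With the valid conversion, the
oscillation bounds $0.348$ and $7.881$ of \citet{HuA} give $0.706$ at $d=2$ and
$3.8\times10^{-4}$ at $d=5$, in place of $0.828$ and $7.6\times10^{-4}$.
\end{remark}

\subsection{Sample extremes}

Fix $\delta\in(0,1)$ and set
\begin{equation}\label{eq:pn}
 p_n=1-(\delta/2)^{1/n}\le\frac{\log(2/\delta)}n,\qquad c_n=\Pb^{-1}(p_n).
\end{equation}
Let $\hat a$ and $\hat b$ be the smallest and largest values of $h$ on a sample
of size $n$, so that $\oschat=\hat b-\hat a$. The next lemma is the classical
tolerance-limit argument \citep{Wilks}.

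\begin{lemma}[Tolerance limits]\label{lem:wilks}
Let the sample be i.i.d.\ from $\nu$, and let $\nu(\cK)>p_n$. Define
\[
 b^*=\sup\{t:\nu(\cK\cap\{h\ge t\})\ge p_n\},\qquad
 a^*=\inf\{t:\nu(\cK\cap\{h\le t\})\ge p_n\}.
\]
With probability at least $1-\delta$ we have $\hat b\ge b^*$ and
$\hat a\le a^*$. On this event, each of $\cK\cap\{h>\hat b\}$ and
$\cK\cap\{h<\hat a\}$ has $\nu$-measure at most $p_n$.
\end{lemma}

\begin{proof}
By continuity of measure,
$\nu(\cK\cap\{h>b^*\})\le p_n\le\nu(\cK\cap\{h\ge b^*\})$. The sample misses
the last set with probability at most $(1-p_n)^n=\delta/2$. Apply the same
argument to $-h$.
\end{proof}

\subsection{Gaussian isoperimetry}

The Gaussian isoperimetric inequality \citep{Borell,ST} states that if
$\mu(S)\ge\Phi(a)$, then the closed $s$-neighbourhood of $S$ has measure at
least $\Phi(a+s)$. We use two standard consequences.
\begin{itemize}
\item[(G1)] If $f$ is $L$-Lipschitz and $\mu(f>b)\le\Pb(c)$, then
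$\mu(f>b+Ls)\le\Pb(c+s)$ for all $s\ge0$.
\item[(G2)] If $f\ge0$ is locally Lipschitz and $\mu(f>0)\le\Pb(t)$ with $t>0$,
then $t\,\mu[f]\le\mu[\|\nabla f\|]$.
\end{itemize}
For (G1), enlarge $\{f\le b\}$. For (G2), a set of measure $\Pb(x)$ with
$x\ge t$ has Gaussian boundary measure at least $\varphi(x)\ge t\,\Pb(x)$; apply
this to the sets $\{f>\ell\}$ in the coarea formula. We also use the usual
bounds on the hazard rate $\lambda=\varphi/\Pb$:
\begin{equation}\label{eq:mills}
 x\le\lambda(x)\le x+1/x\quad(x>0),\qquad \lambda(x)\le x_++1\quad(x\in\R).
\end{equation}

\section{Empirical Oscillation without a Cover}\label{sec:plain}

We begin in the setting of \eqref{eq:hu}. The sample need not come close to
every point of $\cK$. It is enough that it comes close to one maximiser and one
minimiser of $h$, an observation familiar from pure random search
\citep[see][]{MV}. Moreover, small values of $h$ affect the gap only through an
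average.

\begin{theorem}[Certificate for the plain kernel]\label{thm:plain}
Let $\cK$ be compact with $\pi(\cK)>p_n$, and let $h$ be $M$-Lipschitz on $\cK$
for a continuous metric $\rho$. Suppose that $r>0$ satisfies
\begin{equation}\label{eq:radius}
 m(r):=\inf_{x\in\cK}\pi\{y\in\cK:\rho(x,y)\le r\}\ \ge\ p_n .
\end{equation}
For $n$ i.i.d.\ draws from $\pi$, with probability at least $1-\delta$,
\[
 \osc_\cK(h)\le\oschat+2Mr
 \qquad\text{and}\qquad
 \gamma(P_\cK)\ge\frac{\exp(-\oschat-Mr)}{1+(e^{Mr}-1)\,p_n/\pi(\cK)} .
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:wilks} with $\nu=\pi$. On the $r$-ball around a maximiser
we have $h\ge\max_\cK h-Mr$, so \eqref{eq:radius} gives
$b^*\ge\max_\cK h-Mr$. Similarly, $a^*\le\min_\cK h+Mr$. On the event of the
lemma, therefore, $\hat a-Mr\le h\le\hat b+Mr$ on $\cK$. This proves the first
bound.

On the same event, $h\ge\hat a$ outside a part of $\cK$ of mass at most $p_n$.
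Hence
\[
 \E_\pi[e^{-h}\mid\cK]\le e^{-\hat a}\bigl(1+(e^{Mr}-1)p_n/\pi(\cK)\bigr).
\]
The density of $\pi(\cdot\mid\cK)$ with respect to $q(\cdot\mid\cK)$ is
$e^h\,\E_\pi[e^{-h}\mid\cK]$. Theorem~\ref{thm:imh} gives the second bound.
\end{proof}

\begin{remark}[Comparison with the covering radius]\label{rem:five}
The radius $\varepsilon^*$ of \citet{HuA} satisfies
$(1+\operatorname{diam}(\cK)/\varepsilon^*)^d(1-\underline m)^{n'}\le\delta/3$,
where $n'\le n$ and $\underline m$ is a volume lower bound for
$m(\varepsilon^*)$. This implies \eqref{eq:radius}, so $r=\varepsilon^*$ is
admissible, and usually a much smaller radius is. For the charted banana target
at $d=5$, that paper reports $n=10^5$, $\oschat=1.343$, $M=1.820$ and
$\varepsilon^*=1.796$ at $\delta=0.05$. Appendix~\ref{app:five} verifies
\eqref{eq:radius} with $r=1$. Taking the reported $\oschat$ and $M$ as given, we
obtain $\gamma(P_\cK)\ge0.042$.
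\end{remark}

\section{Why the Plain Kernel Cannot Be Certified in High Dimension}
\label{sec:barrier}

\subsection{Black-box certificates}

Let $\mathcal H_M$ be the class of $M$-Lipschitz functions on $\R^d$, where
$M>0$ and $d\ge3$, and let $\pi_h\propto e^h\mu$. A \emph{query} at $z$ returns
$h(z)$ and may also return any derivatives that exist at $z$. A
\emph{certificate} is a randomised algorithm that makes at most $n$ adaptive
queries and outputs $\Gamma\in[0,1]$. It is \emph{valid} for a given sampler if,
for every $h\in\mathcal H_M$, the gap of that sampler is at least $\Gamma$ with
probability at least $1-\delta$. We write $\Prob_0$ and $\E_0$ for the run with
$h\equiv0$, where the flow is exact.

\subsection{A hidden cone}

For a unit vector $e$ and $\sigma\in(0,\pi/2)$, write
$z_\perp=z-\langle z,e\rangle e$ and define
\begin{equation}\label{eq:cone}
 C_e=\{z:\langle z,e\rangle>\|z\|\sin\sigma\},\qquad
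 h_e(z)=M\bigl(\langle z,e\rangle\cos\sigma-\|z_\perp\|\sin\sigma-1/d\bigr)_+ .
\end{equation}
By Cauchy--Schwarz, $h_e\in\mathcal H_M$. The cone $C_e$ is also the set where
$\langle z,e\rangle\cos\sigma>\|z_\perp\|\sin\sigma$, so $h_e$ vanishes near
every point outside $C_e$.

Put $p_\sigma=\mu(C_e)$ and choose $e$ uniformly on the sphere. Any fixed point
then lies in $C_e$ with probability at most $p_\sigma$. Run an algorithm on
$h\equiv0$ and on $h_e$ with the same internal randomness. The runs agree until
the first of them queries a point of $C_e$. Thus, with at most $n$ queries,
\begin{equation}\label{eq:couple}
 \Prob(\text{the two runs differ})\le np_\sigma .
\end{equation}

\begin{proposition}[Barrier for the plain kernel]\label{prop:barrier}
A valid certificate for $P_0$ on $\R^d$ satisfies $\Prob_0(\Gamma>0)\le\delta$.
If $\cK$ is the centred ball of radius $R\ge1$, a valid certificate for $P_\cK$
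satisfies
\[
 \Prob_0\bigl(\Gamma>e^{-MR/2}+e^{-d/8}\bigr)\le\delta+ne^{-d/8}.
\]
\end{proposition}

\begin{proof}
Each $h_e$ is unbounded, so its plain kernel has gap zero. Validity and
\eqref{eq:couple} give $\Prob_0(\Gamma>0)\le\delta+np_\sigma$. Let
$\sigma\uparrow\pi/2$.

For the ball, take $\sigma=\pi/6$. The cap $\{u:\langle u,e\rangle\ge1/2\}$ has
normalised surface measure at most $e^{-d/8}$ \citep[Lemma~2.2]{Ball}, so
$\mu(C_e\mid\cK)=p_\sigma\le e^{-d/8}$. Also
$\max_\cK h_e=M(R\sqrt3/2-1/d)\ge MR/2$. By Theorem~\ref{thm:imh}, the gap is
$\E_\mu[e^{h_e-\max_\cK h_e}\mid\cK]\le e^{-MR/2}+p_\sigma$. Apply validity and
\eqref{eq:couple} again.
\end{proof}

A ball that carries most of the Gaussian mass has radius of order at least
$\sqrt d$. A dimension-free certificate for it must therefore concern a
different kernel.

\section{Dimension-Free Certification with a Guard}\label{sec:main}

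\subsection{Setup and notation}

\begin{assumption}[Latent regularity]\label{asm:lip}
The log-density ratio $h$ is $M$-Lipschitz on $\R^d$ in latent coordinates,
where $M>0$ and $d\ge1$.
\end{assumption}

Corollary~\ref{cor:local} below needs this bound only on a convex region. Given
a threshold $b$, define
\[
 w=e^{h-b},\qquad v=(w-1)_+,\qquad H=\{h>b\},\qquad
 W=\mu[w],\qquad g=\mu[\min\{w,1\}].
\]
Thus $\pi=w\mu/W$ and $g\le\min\{W,1\}$. The function $v$ is the weight in excess
of the threshold.

\begin{lemma}[Size of the excess]\label{lem:excess}
Suppose that Assumption~\ref{asm:lip} holds and that $\mu(H)\le p=\Pb(c)$ with
$c>M$. Then
\[
 \mu[v]\le\frac Mc\,\mu[w\one_H],\qquad
 \pi(H)\le\frac{p}{g(1-M/c)},\qquad \mu[v^2]\le1 .
\]
\end{lemma}

\begin{proof}
Almost everywhere $\|\nabla v\|\le Mw\one_H$, so (G2) gives the first bound.
The second follows from $\mu[w\one_H]=\mu[v]+\mu(H)$ and $W\ge g$. By (G1),
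$(h-b)_+$ is stochastically dominated under $\mu$ by $M(G-c)_+$, where $G$ is
standard normal. Hence $\mu[v^2]\le\E e^{2M(G-c)}=e^{2M(M-c)}\le1$.
\end{proof}

\subsection{The guarded kernel}

One step of the \emph{guard} $F$ from $z$ is as follows.
\begin{enumerate}
\item Draw a level $\ell$ uniformly from $(0,w(z))$. If $\ell\le1$, return $z$.
\item Otherwise draw one $\xi\sim\mu$. Draw independent uniform angles
$\alpha\in[0,2\pi)$ until $w(z\cos\alpha+\xi\sin\alpha)>\ell$, and return that
point.
\end{enumerate}
The loop ends almost surely, because the admissible angles form an open subset
of the circle containing $0$. Step~2 is the elliptical slice move of
\citet{Murray} without shrinkage. For an integer $k\ge1$, the \emph{guarded
kernel} is
\begin{equation}\label{eq:kernel}
 P=F^kP_0F^k .
\end{equation}
Outside $H$ the guard is the identity and can be skipped. A guarded chain started
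outside $H$ therefore coincides with the plain chain until a proposal falls in
$H$.

Let $Z,\xi$ be independent with law $\mu$, and put
$Z_\alpha=Z\cos\alpha+\xi\sin\alpha$. The process $(Z_\alpha)$ is stationary on
the circle, and its derivative $Z_{\alpha+\pi/2}$ is independent of $Z_\alpha$.
Let $J(dz,dz')$ be the part of the measure $w(z)\mu(dz)F(z,dz')$ produced by
Step~2, and set $Q(B)=J(B\times B^c)$.

\begin{lemma}[Properties of the guard]\label{lem:guard}
Under Assumption~\ref{asm:lip}, the following hold for every $b$.
\begin{enumerate}
\item[(i)] $F$ is $\pi$-reversible and positive semidefinite, and so is $P$. The
measure $J$ is symmetric, has marginals $v\mu$, and satisfies
$2W\cE_F(f)=\int(f(z)-f(z'))^2\,dJ$.
\item[(ii)] For every Borel set $B$ and every angle $\theta$,
\[
 \E\bigl[\min\{v(Z_0),v(Z_\theta)\}\,|\one_B(Z_0)-\one_B(Z_\theta)|\bigr]
 \le4Q(B).
\]
\item[(iii)] Started from $\pi$, one step of $F$ makes on average at most
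$\mu[v]/W+\sqrt{2\pi}\,M\,\pi(H)$ new evaluations of $h$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S_\ell=\{\alpha:w(Z_\alpha)>\ell\}$, and let $|\cdot|$ denote normalised arc
length. Let $\bar f_\ell$ be the mean of $f(Z_\alpha)$ over $S_\ell$, or zero if
$S_\ell$ is empty. Both $|S_\ell|$ and $\bar f_\ell$ are unchanged when the
process is shifted along the circle.

\textbf{Part (i).} For bounded $f$ and $u$, stationarity gives
\[
 \int f(z)u(z')\,dJ
 =\int_1^\infty\E\bigl[\one_{0\in S_\ell}f(Z_0)\bar u_\ell\bigr]d\ell
 =\int_1^\infty\E\bigl[|S_\ell|\,\bar f_\ell\,\bar u_\ell\bigr]d\ell .
\]
This form is symmetric and positive semidefinite. Taking $u=1$ identifies the
marginal. The remainder of $w(z)\mu(dz)F(z,dz')$ is a nonnegative measure on the
diagonal. This proves the claims for $F$, and those for $P$ follow from
\eqref{eq:kernel}.

\textbf{Part (ii).} Take $f=\one_B$. By the last display,
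$Q(B)=\int_1^\infty\E[|S_\ell|\bar f_\ell(1-\bar f_\ell)]\,d\ell$. By
stationarity, the left side of (ii) is
\[
 \int_1^\infty\E\bigl|\{\alpha:\ \alpha,\alpha+\theta\in S_\ell,\
 f(Z_\alpha)\ne f(Z_{\alpha+\theta})\}\bigr|\,d\ell .
\]
For such an $\alpha$, one of the two angles lies in the part of $S_\ell$ where
$f=1$, and the other lies in the part where $f=0$. The arc length is therefore
at most $2|S_\ell|\min\{\bar f_\ell,1-\bar f_\ell\}$, which is at most
$4|S_\ell|\bar f_\ell(1-\bar f_\ell)$.

\textbf{Part (iii).} Given the ellipse and the level, the loop has mean length
$1/|S_\ell|$. By stationarity, the expected number of evaluations is
\[
 \frac1W\int_1^\infty\E\Bigl[\frac{\one_{0\in S_\ell}}{|S_\ell|}\Bigr]d\ell
 =\frac1W\int_1^\infty\Prob(S_\ell\ne\emptyset)\,d\ell
 =\frac1W\,\E\max_\alpha v(Z_\alpha).
\]
On a circle,
$\max_\alpha v(Z_\alpha)\le v(Z_0)+\frac12\int_0^{2\pi}
|\frac{d}{d\alpha}v(Z_\alpha)|\,d\alpha$.
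For each $\alpha$, the function $v$ is almost surely differentiable at
$Z_\alpha$. Independence of position and velocity then gives
$\E|\frac{d}{d\alpha}v(Z_\alpha)|=\sqrt{2/\pi}\,\mu[\|\nabla v\|]$. Finally,
$\mu[\|\nabla v\|]\le MW\pi(H)$.
\end{proof}

\subsection{Escape lemma}

The next lemma takes the place of the covering argument. Apart from a fraction
of about $M/c$ of the total weight of a set, its excess weight is controlled by
the rate at which the guard leaves it.

\begin{lemma}[Escape from the excess region]\label{lem:escape}
Suppose that Assumption~\ref{asm:lip} holds and that $\mu(H)\le p=\Pb(c)$, where
$c\ge3$ and $c>M$. Let $0<\tau<1/2$, and set
\[
 A=2+7M/\tau,\qquad \eta=M/c+\tau+Ap .
\]
Then every Borel set $B$ satisfies
\begin{equation}\label{eq:escape}
 \mu[v\one_B]\le\eta\,\mu[w\one_B]+4A\,Q(B).
\end{equation}
\end{lemma}

\begin{proof}
The function $v$ vanishes outside $H$, and $J$ is concentrated on $H\times H$.
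We may therefore assume that $B\subset H$ and $\beta:=\mu(B)>0$. Define $t\ge c$
and an angle $\theta$ by
\[
 \Pb(t)=\min\{2\beta,p\},\qquad
 \theta=\min\Bigl\{\frac\pi2,\frac{0.36\,\tau}{Mt}\Bigr\}.
\]
Since $\sqrt{2\pi}/0.36<7$, we have $0\le\sqrt{2\pi}\cot\theta\le7Mt/\tau$.

\medskip\noindent\textbf{Step 1 (Smoothing the set).}
Put
\[
 \zeta(z)=\Prob(z\cos\theta+\xi\sin\theta\in B),\qquad
 u=\Phi^{-1}(\zeta),\qquad \Delta=|\one_B-\zeta| .
\]
The function $\zeta$ is smooth with values in $(0,1)$, and $\mu[\zeta]=\beta$.
For a unit vector $e$,
\[
 \langle\nabla\zeta(z),e\rangle
 =\cot\theta\;\E\bigl[\langle\xi,e\rangle\one_B(z\cos\theta+\xi\sin\theta)\bigr]
 \le\cot\theta\;\varphi(u(z)).
\]
The inequality holds because a half-space maximises this expectation among
events of probability $\zeta(z)$. Hence $\|\nabla u\|\le\cot\theta$, which is the
gradient bound of \citet{BL}.

Define $\chi=\sqrt{2\pi}\int_0^{u_+}\Pb(x)\,dx$. Since
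$\int_0^\infty\Pb=1/\sqrt{2\pi}$, this is a Lipschitz function with values in
$[0,1]$. We claim that
\begin{equation}\label{eq:chi}
 \mu(\chi>0)\le2\beta,\qquad
 \|\nabla\chi\|\le\frac{7Mt}{\tau}\,\Delta\quad\text{a.e.},\qquad
 |\chi-\one_B|\le2\Delta .
\end{equation}
The first bound is Markov's inequality, since $\{\chi>0\}=\{\zeta>1/2\}$. The
second holds because $\Pb(u)=\min\{\zeta,1-\zeta\}\le\Delta$ wherever $u>0$.

For the third, suppose first that $z\in B$ and $u>0$. Log-concavity gives
$\Pb(u+x)\le2\Pb(u)\Pb(x)$ for $x\ge0$. Integrating in $x$ yields
$1-\chi\le2\Pb(u)=2\Delta$. If $z\notin B$ and $u\le0$, then $\chi=\one_B=0$. In
the two remaining cases, $\Delta\ge1/2$.

\medskip\noindent\textbf{Step 2 (Isoperimetry).}
Set
\[
 v_*=\bigl((1-\tau)w-1\bigr)_+,\qquad H_*=\{v_*>0\}\subset H,\qquad
 \omega=v_*+\frac{\tau}{10}\,w\one_{H_*}.
\]
Then $v\le v_*+\tau w$ and $\|\nabla v_*\|\le Mw\one_{H_*}$ almost everywhere.
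The set $\{\chi v_*>0\}$ has measure at most $\min\{2\beta,p\}=\Pb(t)$. By (G2)
and \eqref{eq:chi},
\begin{align*}
 \mu[\chi v_*]
 &\le\frac Mt\,\mu[\chi w\one_{H_*}]+\frac{7M}{\tau}\,\mu[v_*\Delta]\\
 &\le\frac Mc\,\mu[w\one_B]+\frac{2M}{3}\,\mu[w\one_{H_*}\Delta]
   +\frac{7M}{\tau}\,\mu[v_*\Delta].
\end{align*}
Also $\mu[v_*\one_B]\le\mu[\chi v_*]+2\mu[v_*\Delta]$, and $2M/3\le A\tau/10$.
Together these bounds give
\begin{equation}\label{eq:step2}
 \mu[v\one_B]\le\Bigl(\frac Mc+\tau\Bigr)\mu[w\one_B]+A\,\mu[\omega\Delta].
\end{equation}

\medskip\noindent\textbf{Step 3 (Large drops are rare).}
Let $D=\{h(Z_0)-h(Z_\theta)>0.9\,\tau\}$. We can write
\[
 Z_0=X\cos(\theta/2)-Y\sin(\theta/2),\qquad
 Z_\theta=X\cos(\theta/2)+Y\sin(\theta/2),
\]
where $X,Y$ are independent with law $\mu$. Given $X$, the difference
$h(Z_0)-h(Z_\theta)$ is an odd, $M\theta$-Lipschitz function of $Y$. It is thus
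positive with probability at most $\Pb(0)$. Since $0.9\tau/(M\theta)\ge5t/2$,
(G1) gives $\Prob(D)\le\Pb(5t/2)\le e^{-25t^2/8}$.

For $t\ge3$ we have $e^{9t^2/16}\ge4\pi(t+1/t)^2$. Indeed, at $t=3$ the left side
exceeds $157$ and the right side is below $140$, and their ratio is increasing.
Using \eqref{eq:mills}, we obtain
\begin{equation}\label{eq:drop}
 \Prob(D)^{1/2}\le e^{-25t^2/16}
 \le\frac{e^{-t^2}}{4\pi(t+1/t)^2}\le\frac{\Pb(t)^2}{2}\le\beta p .
\end{equation}

\medskip\noindent\textbf{Step 4 (Comparison with the guard).}
By the definition of $\zeta$,
\[
 \mu[\omega\Delta]=\E\bigl[\omega(Z_0)\,|\one_B(Z_0)-\one_B(Z_\theta)|\bigr].
\]
Note that $\omega=((1-0.9\tau)w-1)\one_{H_*}\le v$. Outside $D$ we have
$w(Z_\theta)\ge(1-0.9\tau)w(Z_0)$, and hence
$\omega(Z_0)\le\min\{v(Z_0),v(Z_\theta)\}$. Use Lemma~\ref{lem:guard}(ii)
outside $D$ and Cauchy--Schwarz on $D$. By Lemma~\ref{lem:excess} and
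\eqref{eq:drop},
\[
 \mu[\omega\Delta]\le4Q(B)+\mu[v^2]^{1/2}\,\Prob(D)^{1/2}\le4Q(B)+\beta p .
\]
Since $w>1$ on $B$, we have $\beta\le\mu[w\one_B]$. Substitution in
\eqref{eq:step2} proves \eqref{eq:escape}.
\end{proof}

\subsection{Main theorem}

\begin{theorem}[Dimension-free gap certificate]\label{thm:main}
Suppose that Assumption~\ref{asm:lip} holds. Evaluate $h$ at $n$ independent
draws from $\mu$, and let $p_n,c_n$ be as in \eqref{eq:pn}. Choose
$\tau\in(0,1/2)$ and a margin $s\ge0$ such that $c:=c_n+s\ge3$. Set
\[
 p=\Pb(c),\qquad A=2+7M/\tau,\qquad k=\lceil8A^2/\tau\rceil,\qquad
 b=\hat b+Ms .
\]
The guarded kernel $P=F^kP_0F^k$ is $\pi$-reversible and positive semidefinite.
With probability at least $1-\delta$, simultaneously for all such $s$ and $\tau$,
\begin{equation}\label{eq:main}
 \boxed{\ \gamma(P)\ \ge\ \Gamma:=(1-p_n)\,e^{-\oschat-Ms}
 \Bigl(1-\frac Mc-2\tau-Ap\Bigr).\ }
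\end{equation}
On the same event, if $\Gamma>0$, then $\pi(h>b)\le p/\Gamma$, and one step of
$P$ at stationarity makes on average at most
\begin{equation}\label{eq:cost}
 1+6kMp/\Gamma
\end{equation}
evaluations of $h$.
\end{theorem}

\begin{proof}
Reversibility and positivity were proved in Lemma~\ref{lem:guard}. Let $\eta$ be
as in Lemma~\ref{lem:escape} and put $\eta'=\eta+\tau$, so that $\eta'\le2\eta$.
The last factor in \eqref{eq:main} is $1-\eta'$. We may assume that $\eta'<1$,
and then $c>M$.

\medskip\noindent\textbf{Step 1 (Information in the sample).}
Apply Lemma~\ref{lem:wilks} with $\nu=\mu$ and $\cK=\R^d$. With probability at
least $1-\delta$, both $\mu(h>\hat b)$ and $\mu(h<\hat a)$ are at most
$p_n=\Pb(c_n)$. By (G1) and the definition of $g$,
\begin{equation}\label{eq:event}
 \mu(H)\le p,\qquad g\ge(1-p_n)e^{-\oschat-Ms}.
\end{equation}
The rest of the proof is deterministic.

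\medskip\noindent\textbf{Step 2 (From sets to functions).}
Let $f\in L^2(\pi)$ and $V=\mu[vf^2]$. By Cauchy--Schwarz and
Lemma~\ref{lem:guard}(i),
\[
 \int_0^\infty Q(\{f^2>r\})\,dr
 =\frac12\int|f(z)^2-f(z')^2|\,dJ
 \le\frac12\sqrt{2W\cE_F(f)}\,\sqrt{4V}.
\]
Integrating \eqref{eq:escape} over the sets $\{f^2>r\}$ therefore gives
\[
 V\le\eta\,\mu[wf^2]+4A\sqrt{2W\cE_F(f)\,V}
 \le\eta\,\mu[wf^2]+\frac{\tau}{\eta'}V+\frac{8A^2\eta'}{\tau}W\cE_F(f).
\]
Move the middle term to the left and multiply by $\eta'/\eta\le2$. Since
$k\ge8A^2/\tau$,
\begin{equation}\label{eq:function}
 \mu[vf^2]\le\eta'\,\mu[wf^2]+2k\eta'\,W\cE_F(f).
\end{equation}

\medskip\noindent\textbf{Step 3 (The independence move).}
Let $\bar w=\min\{w,1\}=w-v$ and $a=\mu[\bar wf]/g$. Since
$\min\{w(z),w(z')\}\ge\bar w(z)\bar w(z')$,
\begin{align*}
 W\cE_{P_0}(f)
 &=\frac12\iint\min\{w(z),w(z')\}\,(f(z)-f(z'))^2\,\mu(dz)\mu(dz')\\
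 &\ge g\,\mu\bigl[(w-v)(f-a)^2\bigr].
\end{align*}
Apply \eqref{eq:function} to $f-a$ and use $\mu[w(f-a)^2]\ge W\Var_\pi(f)$. This
yields
\begin{equation}\label{eq:combined}
 \cE_{P_0}(f)\ge g(1-\eta')\Var_\pi(f)-2kg\eta'\,\cE_F(f).
\end{equation}

\medskip\noindent\textbf{Step 4 (Repeating the guard).}
Let $f$ be centred, and put $f_k=F^kf$ and $\varrho=1-g(1-\eta')$. Since $g\le1$,
we have $g\eta'\le\varrho$. Applying \eqref{eq:combined} to $f_k$ gives
\[
 \langle f,Pf\rangle_\pi=\|f_k\|_\pi^2-\cE_{P_0}(f_k)
 \le\varrho\bigl(\|f_k\|_\pi^2+2k\,\cE_F(f_k)\bigr)
 \le\varrho\,\|f\|_\pi^2 .
\]
The last step is the spectral theorem: the spectrum of $F$ lies in $[0,1]$, where
$x^{2k}(1+2k(1-x))\le1$. Hence $\gamma(P)\ge g(1-\eta')$, which is at least
$\Gamma$ by \eqref{eq:event}.

\medskip\noindent\textbf{Step 5 (Cost).}
Since $g(1-M/c)\ge\Gamma$, Lemma~\ref{lem:excess} gives $\pi(H)\le p/\Gamma$. By
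Lemmas~\ref{lem:excess} and~\ref{lem:guard}(iii), one guard step from $\pi$ has
mean cost at most $(1/c+\sqrt{2\pi})M\pi(H)\le3Mp/\Gamma$. Each of the $2k$ guard
steps starts from $\pi$, and $P_0$ makes one evaluation. This proves
\eqref{eq:cost}.
\end{proof}

\subsection{Consequences}

For every $M$ and $n$, a sufficiently large margin $s$ makes $\Gamma$ positive.
For large samples no margin is needed.

\begin{corollary}[Large-sample form]\label{cor:rate}
Fix $M$ and $\delta$, and take $s=0$ and $\tau=1/\log n$. With probability at
least $1-\delta$, the bound \eqref{eq:headline} holds and the mean cost per step
is $1+O(e^{\oschat}(\log n)^3/n)$. The error terms depend only on $M$, $\delta$
and $n$.
\end{corollary}

\begin{proof}
Here $p=p_n\asymp1/n$, $c\sim\sqrt{2\log n}$, $A=O(\log n)$ and
$k=O((\log n)^3)$. Each of $p_n$, $\tau$ and $Ap$ is $o(1/c)$.
\end{proof}

The covering certificates assume a gradient bound only on a bounded region and
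certify the target conditioned on that region. The same can be done here.

\begin{corollary}[Local Lipschitz bound]\label{cor:local}
Suppose only that $h$ is $M$-Lipschitz on a closed convex set $C$ in latent
space. Let $\cK\subset C$ be any Borel set with $\mu(\cK)>0$. Apply
Theorem~\ref{thm:main} to $\tilde h=h\circ\Pi_C$, where $\Pi_C$ is the Euclidean
projection, and record the guarded chain only when it is in $\cK$. On the event
of that theorem, if $\Gamma>0$, the recorded chain is reversible for
$\pi(\cdot\mid\cK)$ and has gap at least $\Gamma$. At stationarity, a recorded
step takes on average $1/\tilde\pi(\cK)$ guarded steps, where
$\tilde\pi\propto e^{\tilde h}\mu$ and
$\tilde\pi(\cK^c)\le(\mu(\cK^c)+p)/\Gamma$.
\end{corollary}

\begin{proof}
The function $\tilde h$ satisfies Assumption~\ref{asm:lip}, and
$\tilde\pi(\cdot\mid\cK)=\pi(\cdot\mid\cK)$. A positive gap implies that the
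guarded chain hits $\cK$ from almost every state. Reversing its excursions shows
that the recorded kernel $\hat P$ is reversible.

For bounded $f$ on $\cK$, let $\hat f(z)$ be the expected value of $f$ at the
first visit to $\cK$ from $z$, counting time zero. Then $P\hat f=\hat f$ outside
$\cK$, while $\hat f=f$ and $P\hat f=\hat Pf$ on $\cK$. Consequently,
\[
 \tilde\pi(\cK)\,\cE_{\hat P}(f)=\cE_P(\hat f)
 \ge\Gamma\,\Var_{\tilde\pi}(\hat f)
 \ge\Gamma\,\tilde\pi(\cK)\Var_{\pi(\cdot\mid\cK)}(f).
\]
Bounded functions are dense, so $\gamma(\hat P)\ge\Gamma$. The mean return time
is given by Kac's formula. Finally, $w\le1$ outside $H$ and $W\ge\Gamma$, so
$\tilde\pi(\cK^c)\le\mu(\cK^c)/\Gamma+\tilde\pi(H)$.
\end{proof}

When $C$ is a ball, this is the gradient hypothesis of the covering certificate
in \citet{HuB}. A gradient bound on $T^{-1}(C)$ in the original coordinates gives
such an $M$ after multiplication by $\sup_C\|J_{T^{-1}}\|_{\mathrm{op}}$.

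\begin{remark}[Related work on local moves]
Flow proposals were combined with local moves by \citet{Gabrie}, and elliptical
slice sampling was run in latent space by \citet{Cabezas}. The use of a sample
maximum in place of an unknown weight bound goes back at least to \citet{Caffo}.
Dimension-independent gaps for the preconditioned Crank--Nicolson sampler are
known under structural assumptions on the potential \citep{Hairer,Kim}.

Several devices in our proof are also known. Lemma~\ref{lem:guard}(i) is a
simpler version of the reversibility and positivity proved for the shrinkage
sampler by \citet{Hasenpflug}, and part (ii) is a slice--Metropolis comparison in
the spirit of \citet{Mira}. Part (iii) uses the usual upcrossing bound for a
maximum. Semigroup smoothing of indicators follows \citet{Ledoux}, and the
passage from sets to functions follows \citet{LS}. \citet{Qin} chooses a step
size according to the mass of a set, as we do with $\theta$. What is new here is
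the restriction of the local move to levels above the sample maximum, the sharp
coefficient $M/c$ in Lemma~\ref{lem:escape}, and the resulting optimal
certificate.
\end{remark}

\subsection{Numerical evaluation}

Table~\ref{tab:numbers} evaluates \eqref{eq:main} and \eqref{eq:cost}, using
$\Pb(5.5)<1.9\times10^{-8}$. The inputs are illustrative and do not come from a
trained flow. Each row holds in every dimension.

\begin{table}[ht]
\centering
\caption{Guarded certificates for $\oschat=1$, $\delta=0.05$, $\tau=0.1$ and
$s=5.5-c_n$.}\label{tab:numbers}
\medskip
\begin{tabular}{@{}cccccc@{}}
\toprule
$M$ & $n$ & $c_n\ge$ & $k$ & Gap $\ge$ & Mean evaluations per step $\le$\\
\midrule
0.5 & $10^4$ & 3.37 & 109{,}520 & 0.089 & 1.08\\
0.5 & $10^6$ & 4.48 & 109{,}520 & 0.156 & 1.05\\
1   & $10^4$ & 3.37 & 414{,}720 & 0.027 & 2.76\\
1   & $10^6$ & 4.48 & 414{,}720 & 0.082 & 1.58\\
\bottomrule
\end{tabular}
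\end{table}

\section{Optimality among Black-Box Samplers}\label{sec:optimal}

\subsection{Certification schemes}

We now let the algorithm design its own sampler. A \emph{scheme} makes at most
$n$ adaptive queries and outputs a number $\Gamma\in[0,1]$ together with an
\emph{update rule}. The rule is a randomised algorithm. It receives a state $z$
and the answer to a query at $z$, makes further queries, and returns either $z$
or a point that it has queried.

The scheme is \emph{valid} if, for each $h\in\mathcal H_M$, with probability at
least $1-\delta$ the rule defines a $\pi_h$-invariant kernel with gap at least
$\Gamma$. Reversibility is not required. When $h\equiv0$, let $N$ be the mean
number of queries that the chosen rule makes from $z\sim\mu$. We charge each
update at least one evaluation and define
\[
 \mathcal R(n,\delta,M)=\inf_{d\ge3}\ \sup_{\text{valid schemes on }\R^d}
 \E_0\Bigl[\frac{\Gamma}{\max\{N,1\}}\Bigr].
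\]
For an exact flow, $\oschat=0$ and the plain chain has gap one. Thus
$1-\mathcal R$ measures the loss caused by certification alone.

\subsection{The optimal correction}

\begin{lemma}[Flux into a hidden cone]\label{lem:flux}
For every $c>0$,
\[
 \mathcal R(n,\delta,M)\le\frac{\lambda(c-M)}{\lambda(c)}+(n+2)\Pb(c)+\delta .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1 (Coupling).}
Fix $d$ and a valid scheme. Take the cone \eqref{eq:cone} with
$\tan\sigma=c/\sqrt{d-1}$, and let $e$ be uniform and independent of the scheme's
randomness. Throughout, $\Gamma$, the update rule and $N$ refer to the run on
$h\equiv0$. By validity and \eqref{eq:couple}, there is an event $E$ of
probability at least $1-\delta-np_\sigma$ on which this rule, given the oracle
$h_e$, is $\pi_{h_e}$-invariant with gap at least $\Gamma$.

\medskip\noindent\textbf{Step 2 (Flux).}
Let $a(e)$ be the probability that the rule queries a point of $C_e$ when it is
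given the oracle $h\equiv0$ and started from $z\sim\mu$. Conditionally on the
rule, the mean of $a(e)$ over $e$ is at most $Np_\sigma$.

Put $I_\sigma=\mu[e^{h_e}\one_{C_e}]$ and $W_\sigma=I_\sigma+1-p_\sigma$. Under
the oracle $h_e$, a move from $C_e^c$ into $C_e$ requires a query in $C_e$, and
until that query the update agrees with the one for $h\equiv0$. Outside $C_e$ we
have $\pi_{h_e}=\mu/W_\sigma$. The stationary flux into $C_e$ is therefore at
most $a(e)/W_\sigma$. On $E$, this flux is the Dirichlet form of $\one_{C_e}$,
whose variance is $I_\sigma(1-p_\sigma)/W_\sigma^2$. Hence, on $E$,
\[
 \Gamma\le a(e)\Bigl(\frac1{I_\sigma}+\frac1{1-p_\sigma}\Bigr).
\]
Outside $E$ we use $\Gamma\le1$. Since $p_\sigma\le1/2$, we obtain
\[
 \E_0\Bigl[\frac{\Gamma}{\max\{N,1\}}\Bigr]
 \le\frac{p_\sigma}{I_\sigma}+(n+2)p_\sigma+\delta .
\]

\medskip\noindent\textbf{Step 3 (High dimension).}
As $d\to\infty$, $\cos\sigma\to1$ and $\|Z_\perp\|\sin\sigma\to c$ in probability
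for $Z\sim\mu$. Also $h_e(Z)\le M|G|$, where $G=\langle Z,e\rangle$ is standard
normal. Dominated convergence gives $p_\sigma\to\Pb(c)$ and
\[
 I_\sigma\to\E\bigl[e^{M(G-c)}\one_{G>c}\bigr]
 =e^{M^2/2-Mc}\,\Pb(c-M)=\frac{\varphi(c)}{\lambda(c-M)} .
\]
The lemma follows.
\end{proof}

\begin{theorem}[Sharp certification threshold]\label{thm:optimal}
Let $n\to\infty$ with $1/n\le\delta_n\le1/\log n$. For each fixed $M>0$,
\[
 \mathcal R(n,\delta_n,M)=1-(1+o(1))\frac{M}{\sqrt{2\log n}} .
\]
For each fixed $\kappa>0$,
\[
 \mathcal R\bigl(n,\delta_n,\kappa\sqrt{2\log n}\bigr)\longrightarrow(1-\kappa)_+ .
\]
The guarded sampler attains both asymptotic values in every dimension.
\end{theorem}

\begin{proof}
Write $L=\sqrt{2\log n}$. For the upper bounds, choose $c$ with
$\Pb(c)=1/(n\log n)$ in Lemma~\ref{lem:flux}. Then $c\sim L$, and the last two
terms in the lemma are $O(1/\log n)=o(1/L)$. For fixed $M$, \eqref{eq:mills}
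gives
\[
 \frac{\lambda(c-M)}{\lambda(c)}\le1-\frac Mc+\frac1{c(c-M)} .
\]
For $M=\kappa L$, it bounds the same ratio by $((c-M)_++1)/c$, which tends to
$(1-\kappa)_+$.

For the lower bounds, use Theorem~\ref{thm:main} with $s=0$ and $\tau=1/\log n$,
and output the positive part of $\Gamma$. This is a valid scheme. When
$h\equiv0$, the guard never acts, so $N=1$ and the output is
\[
 (1-p_n)\bigl(1-M/c_n-2\tau-Ap_n\bigr)_+ .
\]
For large $n$ we have $1/n\le p_n\le\log(2n)/n$, so $c_n\sim L$. In both regimes,
$p_n$, $\tau$ and $Ap_n$ are $o(1/L)$. This matches the upper bounds.
\end{proof}

\section{Discussion}\label{sec:discussion}

\paragraph{Summary of contributions.}
The gap of the plain sampler depends on the supremum of $h$, and in high
dimension a Lipschitz bound does not allow that supremum to be certified. The gap
of the guarded sampler can be bounded using only the proposal mass beyond the
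sample extremes, which order statistics control in any dimension. The resulting
correction $M/\sqrt{2\log n}$ is optimal to first order.

\paragraph{Limitations.}
Like \eqref{eq:hu}, our certificates take a valid Lipschitz bound as an input.
The largest gradient seen in a sample is not such a bound, and a small certified
$M$ may be hard to obtain for a trained flow. We have run no experiments. The
value $0.042$ in Remark~\ref{rem:five} is conditional on the inputs reported by
\citet{HuA}, and we do not recover the value $0.828$ claimed there for $d=2$. The
cost \eqref{eq:cost} is a stationary mean, and the rare steps in which the guard
acts can be long. Theorem~\ref{thm:optimal} concerns the correction at an exact
flow in the black-box model. It does not limit methods that inspect the network
weights or the form of the posterior.

\paragraph{Future directions.}
For $M=\kappa\sqrt{2\log n}$ with $\kappa>1$, a positive margin in
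Theorem~\ref{thm:main} still gives a dimension-free gap, but we have not
determined the optimal rate at which it tends to zero. It would also be useful to
reduce $k$, whose constants we have not optimised, and to treat base
distributions with heavier tails.

\appendix

\section{Certification Details for $d=5$}\label{app:five}

In the shear chart of \citet{HuA}, the banana target is $\mathcal N(0,I_5)$ and
$\cK$ is the centred ball of radius $R=(\chi^2_{5,0.99})^{1/2}=3.8841\ldots$.
Since $\cK$ is convex, a gradient bound on it is a Euclidean Lipschitz bound. For
$n=10^5$ and $\delta=0.05$ we have $p_n<3.69\times10^{-5}$. We show that $m(1)$
is larger.

The Gaussian mass of $B(x,1)\cap\cK$ is a radial function of $x$. It is a
convolution of log-concave functions and hence log-concave, so its minimum on
$\cK$ is attained at $x=Re$, with $e$ a unit vector. Consider the points
$(R-t)e+y$ with $y\perp e$, $0.2\le t\le0.9$ and $\|y\|^2\le1-t^2$. They lie in
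$B(Re,1)$. They also lie in $\cK$, since $(R-t)^2+1-t^2\le R^2$. Therefore
\[
 m(1)\ge\varphi(R)\int_{0.2}^{0.9}f(t)\,dt,\qquad
 f(t)=e^{Rt-t^2/2}F_4(1-t^2),
\]
where $F_4(x)=1-e^{-x/2}(1+x/2)$ is the $\chi^2_4$ distribution function. Direct
evaluation gives $\varphi(R)>2.11\times10^{-4}$ and the following lower bounds.
\begin{center}
\begin{tabular}{@{}ccccccccc@{}}
\toprule
$t$ & 0.2 & 0.3 & 0.4 & 0.5 & 0.6 & 0.7 & 0.8 & 0.9\\
$f(t)\ge$ & 0.179 & 0.235 & 0.292 & 0.338 & 0.356 & 0.326 & 0.233 & 0.093\\
\bottomrule
\end{tabular}
\end{center}
The function $f$ is log-concave, so its mean on each subinterval is at least the
geometric mean of its endpoint values. The seven geometric means sum to more than
$1.89$. Thus $m(1)>3.98\times10^{-5}>p_n$, and Theorem~\ref{thm:plain} gives
\[
 \gamma(P_\cK)\ge
 \frac{e^{-1.343-1.820}}{1+(e^{1.820}-1)\cdot3.69\times10^{-5}/0.99}>0.042 .
\]

\end{document}
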